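# Subspace Robust Wasserstein Distances Take $d/\varepsilon^2$ Transport Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace robust Wasserstein (SRW) distance of Paty and Cuturi is computed by solving a sequence of ordinary optimal transport problems, with a Mahalanobis cost that changes between solves. We determine how long this sequence has to be. In $\mathbb R^d$, and for any subspace dimension $k$, we give an algorithm that certifies the distance within a factor $1+\sqrt{d/T}$ after $T$ solves. Our main result is that no randomized algorithm accessing the measures through an exact transport solver does better, even in the leading constant, when $k=o(d)$, $T\ge k$ and $\log d\ll T\ll d^2/\log d$. Relative accuracy $\varepsilon$ therefore takes $(1+o(1))\,d/\varepsilon^2$ solves. The hard measures are supported on ladders, whose rungs encode arbitrary positive semidefinite matrices and which a solver can uncover only one rung at a time. We also show that, with full access to polynomially many points, a near-optimal plan can still require mixing this many permutations.

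## 1. Introduction

Paty and Cuturi (2019) proposed to compare two measures on $\mathbb R^d$ through the $k$ largest eigenvalues of the displacement matrix of a transport plan, instead of its trace. The resulting SRW distance is the maximum of a concave function of a cost matrix $\Omega$. Evaluating this function and a supergradient takes one optimal transport (OT) solve, and both of their algorithms are loops around such a solver. They show that a single solve gives SRW within a factor $\sqrt{d/k}$. They give no bound on the number of solves needed for better accuracy, and leave faster methods to future work. Later work includes a cutting-set method for minimax OT (Dhouib et al., 2020) and extensions to other matrix norms (Peyré, 2026). We know of no lower bound on the number of solves.

**Oracle methods.** For $k=1$, SRW is a packing semidefinite program with OT as its linear minimization oracle. Elbassioni and Makino (2018) solve such programs in $O(d\log(d/\varepsilon)+d/\varepsilon^2)$ calls. The barrier method of Batson et al. (2012), extended to arbitrary rank by de Carli Silva et al. (2016), gives sparse solutions of size $O(d/\varepsilon^2)$. For $k=1$, the order of our upper bound is therefore not new.

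On the negative side, Klein and Young (2015) bound the iterations of Dantzig–Wolfe methods for linear programs by excluding sparse solutions. Srivastava and Trevisan (2018) show that the barrier method is optimal in an online game, where the available vectors change at every round. Neither these results nor those of Nemirovski and Yudin (1983) apply directly to SRW. Its objective has to come from one fixed pair of measures, and a solver called with a singular cost can take shortcuts through the data and reveal much of it at once.

**Contributions.** We show that the best approximation factor reachable with $T$ solves is
$$1+(1+o(1))\sqrt{d/\max(T,k)}$$
over a range of $T$ that is the largest possible up to logarithms. The lower bound allows randomization, singular costs and unlimited computation, and only asks for the value of the distance. For $\log d\ll k\ll d$, it implies that the one-solve factor $\sqrt{d/k}$ remains asymptotically optimal after $k$ solves. The upper bound adapts the barrier of Batson et al. to sums of $k$ eigenvalues.

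The construction uses the familiar fact that squared costs make travel along a fine chain of points almost free (see Chu et al., 2020). The analysis uses a deletion argument in the spirit of Clarkson (1995).

**Paper structure.** We fix notation in §2 and state the results in §3. We build ladders in §4, give the algorithm in §5, and prove the lower bound in §6. The remaining proofs are in the appendix.

## 2. Background on Subspace Robust Transport

Let $\mu,\nu$ be finitely supported probability measures on $\mathbb R^d$, $d\ge2$, with set of couplings $\Pi(\mu,\nu)$. We write $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $x\ll y$ for $x=o(y)$. Put
$$V_\pi=\int(x-y)(x-y)^\top d\pi(x,y),\qquad f(\Omega)=\min_{\pi\in\Pi(\mu,\nu)}\langle\Omega,V_\pi\rangle .$$
Thus $f(\Omega)$ is the OT value for the cost $(x-y)^\top\Omega(x-y)$, and $f(I)=\mathcal W^2(\mu,\nu)$.

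**SRW as a saddle point.** Let $\mathcal R=\{0\preceq\Omega\preceq I,\ \operatorname{tr}\Omega=k\}$ and
$$\|A\|_{(k)}=\sum_{l\le k}\lambda_l(A)=\max_{\Omega\in\mathcal R}\langle\Omega,A\rangle .$$
Paty and Cuturi (2019, Lemma 2, Theorem 1 and Proposition 2) prove that the SRW distance $\mathcal S_k$ satisfies
$$\mathcal S_k^2=\min_\pi\|V_\pi\|_{(k)}=\max_{\Omega\in\mathcal R}f(\Omega),\qquad \sqrt{k/d}\;\mathcal W\le\mathcal S_k\le\mathcal W. \tag{1}$$

**Permutation plans.** When $\mu,\nu$ are uniform on $n$ points, repetitions allowed, a *permutation plan* is a coupling induced by a bijection between the two lists. By Birkhoff's theorem, every coupling is a mixture of permutation plans.

## 3. Counting Transport Solves

**Definition 1.** A *transport oracle* for $(\mu,\nu)$ receives a nonzero $\Omega\succeq0$ and picks a plan $\pi$ attaining $f(\Omega)$. It returns all pairs $x\ne y$ between which $\pi$ moves mass, together with these masses.

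The answer determines $V_\pi$, which is all that the supergradient method of Paty and Cuturi uses.

**Definition 2.** We let $\rho_{k,d}(T)$ be the infimum of the factors $\rho$ achieved by randomized algorithms making $T$ adaptive oracle calls. An algorithm achieves $\rho$ if, for every $\mu,\nu$ and every oracle for them, its output satisfies $\widehat{\mathcal S}\le\mathcal S_k(\mu,\nu)\le\rho\,\widehat{\mathcal S}$ with probability at least $2/3$.

**Theorem 1.** *(i) For all $1\le k\le d$ and $T\ge1$,*
$$\rho_{k,d}(T)\le\min\left\{\sqrt{d/k},\ 1+\sqrt{d/T}\right\}.$$
*(ii) Let $d\to\infty$ and $k=o(d)$, and suppose that $T_*=\max(T,k)$ satisfies $\log d\ll T_*\ll d^2/\log d$. Then*
$$\rho_{k,d}(T)=1+(1+o(1))\sqrt{d/T_*}.$$

In particular, for $k=o(d)$ and $\sqrt{\log d/d}\ll\varepsilon\le1$, the optimal number of solves for a factor $1+\varepsilon$ is $(1+o(1))\,d/\varepsilon^2$.

**Remark 1.** The upper limit on $T$ is needed, up to logarithms. The function $f$ is concave and nonnegative on $\mathcal R$, a set of dimension less than $d^2$. The center of gravity method (Bubeck, 2015, Theorem 2.1) therefore reaches accuracy $\varepsilon$ in $O(d^2\log(1/\varepsilon))$ calls.

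**Remark 2.** The lower bound also covers entropic OT solved to a fixed tolerance $\zeta>0$. Here a call chooses $\Omega$ and a regularization strength $\gamma$. It may be answered by any plan whose regularized objective is within $\gamma\zeta$ of the minimum. We justify this at the end of §6.

The measures behind Theorem 1(ii) have a very large number of atoms, and the algorithm does not see them all. The next result has neither feature. It applies to any method whose output is a mixture of permutation plans, however these are found.

**Theorem 2.** *Fix $\omega,\xi>0$ and let $k=o(d)$. For large $d$, there are measures $\mu,\nu$, uniform on $O(d^9)$ points of $\mathbb R^d$, such that every mixture $\pi$ of at most $\omega d$ permutation plans satisfies*
$$\|V_\pi\|_{(k)}^{1/2}\ge\left(1+\omega^{-1/2}-\xi\right)\mathcal S_k(\mu,\nu).$$

Proposition 2 below shows that the constant $1+\omega^{-1/2}$ is optimal.

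## 4. Geometry of Ladders

Fix an integer $L\ge1$, a length $\ell\ge1$ and an accuracy $\delta\in(0,1]$. Put $D=20(d+1)\ell$, let $e$ be the second basis vector, and let
$$\psi(u)=\left(u,\ u^2/d^2,\ \dots,\ u^d/d^2\right).$$
Note that $\|\psi'\|\le2$ on $[0,1]$.

**Frame.** For $0\le j\le L$, put $a_j=DL\,\psi(j/L)$ and $b_j=a_j+De$. We write $a=a_0=0$ and $b=b_0$. The two *rails* are the polygonal lines $a_0\dots a_L$ and $b_0\dots b_L$. Each *slot* $j\in\{1,\dots,L\}$ has two *stubs*, $[a_j,a_j+10\ell e]$ and $[b_j-10\ell e,b_j]$.

**Cores.** A slot is either empty or holds a *core*, which encodes a nonzero matrix $A$ with $0\preceq A\preceq\ell^2I$. Write $A=\sum_{s=1}^{q}v_sv_s^\top$ with $q\le d$, $0<\|v_s\|\le\ell$ and $\langle v_s,e\rangle\ge0$.

Start from the open segment between the tips of the two stubs. For each $s$, put $c=a_j+20s\ell e$ and $\hat v=v_s/\|v_s\|$. Replace $[c-4\ell e,\,c+4\ell e]$ by a *detour* made of the two polygonal lines
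$$c\pm v_s/2\ \longrightarrow\ c\pm2\ell\hat v\ \longrightarrow\ c\pm4\ell e .$$
The detour lies within $4\ell$ of $c$, and leaves a *gap* with displacement $v_s$. A *rung* is a slot's two stubs together with its core, if it has one. It has length at most $2D$ and lies within $D$ of $a_j$.

**Measures.** The *wire* is the union of the rails and rungs, and has length at most $6DL$. Its *joints* are the tips of the stubs and the midpoints of the rail segments.

Cut the wire at all its vertices and joints. Each resulting segment has length at least $\ell$. Divide it into the least number of equal parts of length at most $h=\delta/(6DL)$, and let $Z$ be the set of endpoints of all the parts. Then
$$|Z|\le n:=\lceil108D^2L^2/\delta\rceil\le109D^2L^2/\delta .$$
The *ladder measures* are
$$\mu=\frac1n\sum_{z\in Z\setminus\{b\}}\delta_z+\frac{n-|Z|+1}{n}\,\delta_a,\qquad\nu=\mu+\frac1n(\delta_b-\delta_a).$$
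Adding a core adds points to $Z$. It changes neither $n$ nor the other points.

**Transport as a shortest path.** A *path* is a sequence $\mathbf z=(z_0,\dots,z_p)$ of distinct points of $Z$ from $a$ to $b$. Put
$$V(\mathbf z)=\sum_t(z_t-z_{t-1})(z_t-z_{t-1})^\top .$$
Its *cost* is $\langle\Omega,V(\mathbf z)\rangle$, and a *shortest* path is one of least cost. A step is *long* if its Euclidean length is at least $\ell$, and *short* otherwise.

Shifting mass $1/n$ along $\mathbf z$ gives a plan with $nV_\pi=V(\mathbf z)$. Conversely, the moves of a permutation plan form a directed multigraph that is balanced except for one source $a$ and one sink $b$. This graph contains a path, so $nV_\pi\succeq V(\mathbf z)$ for some $\mathbf z$. Hence, for every $\Omega\succeq0$, shifting mass along a shortest path is an optimal plan.

**Proposition 1.** *(i) If slot $j$ holds a core with matrix $A$, then some path has $V(\mathbf z)=A+E$ with $E\succeq0$ and $\operatorname{tr}E\le\delta j/L$.*

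*(ii) A path with only short steps visits some core whose matrix $A$ satisfies $V(\mathbf z)\succeq A$.*

*Consequently, with $A$ ranging over the matrices of the cores,*
$$\min\Big\{\ell^2\lambda_d(\Omega),\ \min_A\langle\Omega,A\rangle\Big\}\le nf(\Omega)\le\min_A\langle\Omega,A\rangle+\delta\lambda_1(\Omega).\tag{2}$$

On matrices of bounded condition number, transport costs can thus approximate any minimum of positive semidefinite linear forms. The next lemma limits what one solve reveals.

**Lemma 1.** *If $\Omega\succ0$, a shortest path with only short steps visits exactly one core.*

## 5. Computation

Fix $T$, and put $\beta=\sqrt d/(\sqrt d+\sqrt T)$ and $\kappa=1/(k(1-\beta))$. For $B\succeq0$, define
$$\Phi(B)=\min\left\{\|B+M\|_{(k)}:\ M\succ0,\ \operatorname{tr}M^{-1}\le k\beta\right\}.$$
The minimum exists because the feasible set is closed and the objective is coercive. Averaging over sign changes shows that $M$ can be taken diagonal in an eigenbasis of $B$. This is therefore a convex program in $d$ variables.

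> **Algorithm 1: barrier method for SRW.** Set $B_0=0$. For $t=1,\dots,T$:
>
> 1. Let $M$ attain $\Phi(B_{t-1})$, and put $H=M+\kappa I$.
> 2. Put $\displaystyle\Omega_t=(1-\beta)\frac{kH^{-2}}{\operatorname{tr}H^{-2}}+\beta\frac{kH^{-1}}{\operatorname{tr}H^{-1}}$.
> 3. Solve OT for $\Omega_t$, giving $\pi_t$ and $f_t=\langle\Omega_t,V_{\pi_t}\rangle$. If $f_t=0$, then $\mu=\nu$; stop.
> 4. Put $B_t=B_{t-1}+V_{\pi_t}/f_t$.
>
> Output $\max_tf_t$ and $\bar\pi=\sum_tf_t^{-1}\pi_t\big/\sum_tf_t^{-1}$.

**Proposition 2.** *If $\mu\neq\nu$, the output satisfies*
$$\max_tf_t\ \le\ \mathcal S_k^2\ \le\ \|V_{\bar\pi}\|_{(k)}\ \le\ \left(1+\sqrt{d/T}\right)^2\max_tf_t .$$

*Proof.* We first check that $\Omega_t\in\mathcal R$. Slater's condition holds for $\Phi$, and all subgradients of $\|\cdot\|_{(k)}$ lie in $\mathcal R$. By the optimality conditions, a multiple of $M^{-2}$ therefore lies in $\mathcal R$. If $m_1\le\dots\le m_d$ are the eigenvalues of $M$, this means $\sum_l(m_1/m_l)^2\ge k$.

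The eigenvalues $h_l=m_l+\kappa$ of $H$ satisfy $m_1/m_l\le h_1/h_l\le1$. Hence
$$\sum_l\frac{h_1}{h_l}\ge\sum_l\Big(\frac{h_1}{h_l}\Big)^2\ge k .$$
Both normalized matrices in step 2 thus lie in $\mathcal R$, and so does $\Omega_t$. The first two inequalities now follow from (1).

Put $A=V_{\pi_t}/f_t$, $x=\langle H^{-1},A\rangle$ and $y=\langle H^{-2},A\rangle>0$. Since $\operatorname{tr}H^{-1}\le k\beta$ and $\langle\Omega_t,A\rangle=1$,
$$x+\frac{y}{\kappa\operatorname{tr}H^{-2}}\le1 .$$
In particular $x<1$. The matrix $C=H^{-1/2}AH^{-1/2}$ satisfies $0\preceq C\preceq xI$. So $H-A\succ0$ and $(I-C)^{-1}\preceq I+C/(1-x)$, which gives
$$\operatorname{tr}(H-A)^{-1}\le\operatorname{tr}H^{-1}+\frac y{1-x}\le\operatorname{tr}H^{-1}+\kappa\operatorname{tr}H^{-2}\le\operatorname{tr}M^{-1}.$$
Thus $H-A$ is feasible for $\Phi(B_t)$. Since $B_t+H-A=B_{t-1}+M+\kappa I$, we get $\Phi(B_t)\le\Phi(B_{t-1})+k\kappa$.

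A scalar $M$ gives $\Phi(0)\le d/\beta$. Therefore
$$\|B_T\|_{(k)}\le\frac d\beta+\frac T{1-\beta}=\left(\sqrt d+\sqrt T\right)^2 .$$
Dividing by $\sum_tf_t^{-1}\ge T/\max_tf_t$ gives the last inequality. $\square$

Together with (1), this proves Theorem 1(i) and the upper bound in (ii).

## 6. Lower Bound

Since $\rho_{k,d}$ is nonincreasing in $T$, we may assume $T\ge k$. Put
$$N=T+1,\qquad\delta=1/d,\qquad\ell=d^2,\qquad r=6\sqrt{\log d}.$$
Passing to a subsequence, we assume that $N/d$ converges in $[0,\infty]$. Throughout, $d$ is large, so that $N\le d^2$.

We construct two random ladders whose SRW distances differ by the claimed factor, and which give the same answers to the algorithm with high probability.

### 6.1. The two instances

**Hidden cores.** Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Fix a finite $\delta$-dense subset $\mathcal B$ of the centered ball of radius $r$.

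*Item* $i$ consists of one core with matrix $vv^\top$ for each $v\in g_i+\mathcal B$. We omit that core unless $0<\|v\|\le\ell$. There is also one *identity core*, with matrix $(1+7\delta)I$. Counting omitted ones, this makes $K=N|\mathcal B|+1$ *hidden* cores.

**Secret slots.** Put $J=Kd^4$, and split the numbers $j/(KJ)$, $1\le j\le KJ$, into $K$ pools of size $J$. Each hidden core independently draws a uniform number $u$ from its own pool. It will occupy slot $Lu$.

Any $d$ of the vectors $\psi(j/(KJ))$ are linearly independent, by the Vandermonde determinant. By compactness, there is $w\in(0,1]$ such that, for every unit vector $\theta$, fewer than $d$ of them satisfy $|\langle\theta,\psi(u)\rangle|\le2w$.

For each $\Omega$, fix a unit top eigenvector $\theta$. We say that a hidden core is *exposed* to $\Omega$ if its number $u$ satisfies this inequality. For fixed $\Omega$, this has probability at most $d/J$.

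**Decoys.** Put $\eta^2=w^2\delta/1000$, and fix a finite $\eta$-dense subset $\mathcal N$ of the centered sphere of radius $\ell/2$. The first $|\mathcal N|$ slots hold the *decoy* cores, with matrices $vv^\top$ for $v\in\mathcal N$. Finally, let $L$ be a multiple of $KJ$ with
$$L>|\mathcal N|\max\{KJ,\ 1000/w^2\}.$$
All the cores then occupy distinct slots.

The *large instance* contains the decoys and the $N$ items. The *small instance* contains these and the identity core. The names refer to their SRW distances.

**The oracle.** Our oracle shifts mass along the lexicographically first shortest path. This rule has the following *deletion property*: removing cores that the returned path does not visit leaves the answer unchanged.

### 6.2. Singular costs reveal little

Put $\tau=3w^2\delta/1000$. We call $\Omega$ *regular* if $\ell^2\lambda_d(\Omega)>2\tau\lambda_1(\Omega)$, and *degenerate* otherwise.

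**Lemma 2.** *Consider a ladder containing the decoys and any subset of the hidden cores. If $\Omega$ is regular, every shortest path has only short steps and visits exactly one core. If $\Omega$ is degenerate, every hidden core visited by a shortest path is exposed to $\Omega$.*

*Proof.* Normalize $\lambda_1(\Omega)=1$, and write $\lambda=\lambda_d(\Omega)$. Some $v\in\mathcal N$ is within $\eta$ of a bottom eigenvector of length $\ell/2$, so $v^\top\Omega v\le\ell^2\lambda/2+2\eta^2$. By Proposition 1(i), some path has cost at most
$$\ell^2\lambda/2+2\eta^2+\delta|\mathcal N|/L\le\ell^2\lambda/2+\tau .$$

If $\Omega$ is regular, this is less than $\ell^2\lambda$, which is a lower bound on the cost of any long step. Lemma 1 then applies.

If $\Omega$ is degenerate, a shortest path has cost at most $2\tau$. It starts at $0$ and has at most $n$ steps, and $\Omega\succeq\theta\theta^\top$. By Cauchy–Schwarz, each of its points satisfies
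$$\langle\theta,z\rangle^2\le2\tau n\le(wDL)^2 .$$
The core in slot $Lu$ lies within $D$ of $DL\,\psi(u)$. If it is visited, then $|\langle\theta,\psi(u)\rangle|\le w+1/L\le2w$. $\square$

### 6.3. The instances give the same answers

We say that an item *cuts* $\Omega$ if one of its cores satisfies $v^\top\Omega v\le(1+5\delta)\operatorname{tr}\Omega$.

**Lemma 3.** *For fixed $\Omega$, an item fails to cut $\Omega$ with probability at most $3d^{-8}$.*

**Lemma 4.** *Any algorithm making $T$ calls receives the same answers on both instances with probability $1-o(1)$.*

*Proof.* Fix the algorithm's random seed. Let $\Omega_1,\dots,\Omega_T$ be its queries on the large instance. Let $\Omega_t^{(i)}$ be its queries on that instance with item $i$ deleted.

The queries $\Omega_t^{(i)}$ are independent of $g_i$ and of the slots of item $i$. The queries $\Omega_t$ are independent of the slot of the identity core. By Lemma 3 and a union bound, the following statements hold for all $i$ and $t$, except with probability at most $3NTd^{-8}+TKd/J=o(1)$:

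- item $i$ cuts $\Omega_t^{(i)}$;
- no core of item $i$ is exposed to $\Omega_t^{(i)}$;
- the identity core is not exposed to $\Omega_t$.

We assume them from now on.

Consider the run on the large instance. If item $i$ has not been visited before call $t$, the deletion property and induction give $\Omega_t=\Omega_t^{(i)}$. By Lemma 2, a degenerate call therefore visits no new item, and a regular call visits at most one. Since $N>T$, some item $i$ is never visited. For this item $\Omega_t=\Omega_t^{(i)}$ for all $t$, so it cuts every query.

Now submit $\Omega_t$ to the small instance. We claim that the returned path avoids the identity core. For degenerate $\Omega_t$, this follows from Lemma 2.

For regular $\Omega_t$, a shortest path visiting the identity core visits no other core. By Proposition 1(ii), it costs at least $(1+7\delta)\operatorname{tr}\Omega_t$. But item $i$ provides a path of cost at most $(1+6\delta)\operatorname{tr}\Omega_t$, by Proposition 1(i). This proves the claim.

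By the deletion property and induction on $t$, the two runs coincide. $\square$

### 6.4. The instances have different values

**Lemma 5.** *Let $\log d\ll N\ll d^2/\log d$, let $N/d\to\omega\in[0,\infty]$, and fix $\xi\in(0,1)$. Put $m=N$ if $\omega=0$. Otherwise put $m=\lceil\alpha d\rceil$, for a sufficiently small constant $\alpha=\alpha(\omega,\xi)>0$. With probability $1-o(1)$, there is an orthogonal projector $P$ of rank $m$ such that*
$$\min_{i\le N}\|Pg_i\|\ge\sqrt m\left(1+(1-\xi)\sqrt{d/N}\right)+6\sqrt{\log d}.$$

*Proof of Theorem 1(ii).* In the small instance, the identity core and (2) give
$$n\mathcal S_k^2\le(1+8\delta)k .$$

For the large instance, take $P$ from Lemma 5. In both cases of that lemma $m\ge k$, so
$$\Omega=(1-\delta)\frac kmP+\delta\frac kdI\ \in\mathcal R .$$
We have $\ell^2\lambda_d(\Omega)\ge kd^2$, and every decoy has $v^\top\Omega v\ge kd^2/4$. Every core of an item has $\|Pv\|\ge\|Pg_i\|-r$. By (1) and (2), with probability $1-o(1)$,
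$$n\mathcal S_k^2\ge(1-\delta)\,k\left(1+(1-\xi)\sqrt{d/N}\right)^2 .$$

Since $\delta\ll\min\{1,\sqrt{d/N}\}$ and $N\sim T$, the two distances differ by a factor of at least $1+(1-2\xi)\sqrt{d/T}$. For any smaller $\rho$, no output is correct on both instances. By Lemma 4, the two success probabilities then sum to at most $1+o(1)$, which is less than $4/3$. As $\xi$ is arbitrary, the theorem follows. $\square$

**Entropic solves.** We now justify Remark 2. Let $\mathsf H$ denote Shannon entropy, with repeated atoms merged. Every coupling has entropy between $\mathsf H(\mu)$ and $\mathsf H(\mu)+\mathsf H(\nu)$. An unregularized optimal plan is therefore within $\gamma\,\mathsf H(\nu)$ of the regularized minimum.

Replace $\mu,\nu$ by $(1-s)\delta_a+s\mu$ and $(1-s)\delta_a+s\nu$, with $1/s$ an integer. This only multiplies $f$ by $s$, and shifting mass along a shortest path remains optimal. Since $|Z|\le n$, a small enough $s$ gives $\mathsf H(\nu)\le\zeta$ for all our instances. Our oracle's answers are then valid for every $\gamma$.

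## 7. Conclusion

For $k=o(d)$, the price of subspace robustness is $(1+o(1))\,d/\varepsilon^2$ ordinary transport solves at moderate accuracy, and a barrier method attains it. Better worst-case guarantees must use the point clouds in some other way, since our bounds concern solver calls and mixtures rather than running time.

Three questions remain. The instances of Theorem 1(ii) have at least exponentially many atoms, and we do not know whether polynomially many suffice. Remark 2 does not cover entropic plans returned with infinite precision. Finally, we have not determined the optimal constant when $k$ is proportional to $d$.

## A. Proofs

**Nearby points of the wire.** Each rail is a 2-Lipschitz function of its first coordinate. Let $y$ lie on the first rail, and let $x=a_j+se$ with $s\ge0$. Since $x$ and $a_j$ have the same first coordinate,
$$s\le\|x-y\|+\|y-a_j\|\le3\|x-y\| .$$
The same argument applies to the second rail, and shows that the rails are at least $D/3$ apart. It follows that detours are more than $2\ell$ away from both rails. Points on different rungs have first coordinates at least $D-8\ell$ apart.

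Two points of the wire at distance less than $\ell$ therefore lie

- (a) on the same rail,
- (b) on a rail and on a stub attached to it, or
- (c) on the same rung.

**Proof of Proposition 1.** For (i), follow consecutive points of $Z$ along the first rail, through slot $j$, and back along the second rail. The gaps contribute $A$. The other steps have length at most $h$ and total length at most $6Dj$. They contribute a matrix of trace at most $6Djh=\delta j/L$.

For (ii), the gaps split the wire into *pieces*: one containing each rail, and one between any two consecutive gaps of a core. Consider a short step between points $x,y$ of different pieces. We are in case (c), so $x$ lies before some gap and $y$ after it, up to exchanging them. Let $c$ and $v$ be the center and displacement of this gap.

Let $\theta$ be the unit bisector of $e$ and $\hat v$. Since $\langle e,\hat v\rangle\ge0$, both $\langle\theta,e\rangle$ and $\langle\theta,\hat v\rangle$ are at least $1/\sqrt2$. So $\langle\theta,y-c\rangle$ is positive on the segment $[c+v/2,\,c+2\ell\hat v]$. On the rest of the rung after the gap it is at least $\sqrt2\,\ell$, and on later detours it is even at least $20\ell/\sqrt2-4\ell$. The symmetric statements hold for $x$.

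As $\|x-y\|<\ell$, both points lie on the two segments adjacent to the gap. Thus $y-x=\lambda v$ with $\lambda\ge1$, and the step contributes at least $vv^\top$ to $V(\mathbf z)$.

The pieces, linked by gaps, form internally disjoint chains from the piece of $a$ to the piece of $b$, one chain per core. A path with short steps must therefore cross all the gaps of some core. This proves (ii). Since a long step costs at least $\ell^2\lambda_d(\Omega)$, (2) follows. $\square$

**Proof of Lemma 1.** Cut the wire at its joints into closed *blocks*. These are a block $X_j$ around each $a_j$, a block $Y_j$ around each $b_j$, and the closure $C_j$ of each core. Link two blocks when they share a joint. The links are $X_{j-1}X_j$, $Y_{j-1}Y_j$, $X_jC_j$ and $C_jY_j$.

Suppose that two points at distance less than $\ell$ have no block in common. Case (b) is impossible. In case (a), they lie on one rail segment, on either side of its midpoint. In case (c), they lie on the axis of the rung, on either side of the tip of a stub, because detours are at least $6\ell$ away from stubs. In both cases a joint lies strictly between the two points.

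For $\Omega\succ0$, splitting a step at an intermediate point strictly lowers its cost. So every step of our shortest path lies in a single block.

The path visits each joint at most once. Its successive blocks thus form a walk from $X_0$ to $Y_0$ that repeats no link. All degrees are at most three, and $X_0,Y_0$ have degree one, so the walk repeats no block.

Let $C_j$ be the first core block on this walk. The walk begins with $X_0,\dots,X_j,C_j,Y_j$. It cannot continue to $Y_{j+1}$, since $X_j$ and $Y_j$ separate that block from $Y_0$. It cannot enter an earlier core block either, since it would have to leave through some $X_i$ already visited. It therefore ends with $Y_{j-1},\dots,Y_0$. $\square$

**Proof of Lemma 3.** Let $\mathcal E=\{y:\ y^\top\Omega y\le(1+\delta)\operatorname{tr}\Omega\}$. By Markov's inequality, $\mathbb P(g\in\mathcal E)\ge1/(2d)$. Gaussian concentration (Ledoux, 2001) gives
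$$\mathbb P\big(\operatorname{dist}(g,\mathcal E)>r\big)\le\frac{e^{-r^2/4}}{\mathbb P(g\in\mathcal E)}\le2d^{-8}.$$
Outside this event, some $v\in g+\mathcal B$ is within $\delta$ of $\mathcal E$. Then $\|\Omega^{1/2}v\|\le(1+2\delta)\sqrt{\operatorname{tr}\Omega}$, and $(1+2\delta)^2\le1+5\delta$. The probability that any core of the item is omitted is at most $\mathbb P(\|g\|>\ell-r)\le d^{-8}$. $\square$

**Proof of Lemma 5.** Let $G$ be the $d\times N$ matrix with columns $g_i$, and let $\sigma_m$ be its $m$-th largest singular value. We claim that, with probability $1-o(1)$,
$$\sigma_m\ge\sqrt N+(1-\xi/2)\sqrt d.\tag{3}$$

- If $\omega=0$, use the bound $\mathbb P(\sigma_N<\sqrt d-\sqrt N-s)\le e^{-s^2/2}$ (Davidson and Szarek, 2001) with $s=\sqrt N$.
- If $0<\omega<\infty$, the empirical spectral law of $GG^\top/N$ converges to a law whose support has right endpoint $(1+\omega^{-1/2})^2$ (Marchenko and Pastur, 1967). A positive fraction of the singular values therefore exceed the right side of (3).
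- If $\omega=\infty$, the empirical spectral law of $(GG^\top-NI)/(2\sqrt{Nd})$ converges to the semicircle law on $[-1,1]$ (Bai and Yin, 1988). A positive fraction of the squared singular values exceed $N+2(1-\xi/4)\sqrt{Nd}$. This gives (3), since $d\ll\sqrt{Nd}$.

Let $P$ and $Q$ project onto the top $m$ left and right singular vectors of $G$, and let $(e_i)$ be the standard basis of $\mathbb R^N$. Then $\|Pg_i\|\ge\sigma_m\|Qe_i\|$. By rotation invariance, $Q$ is a uniformly random projector of rank $m$. For $0<s<1$, Dasgupta and Gupta (2003, Lemma 2.2) give
$$\mathbb P\big(\|Qe_i\|^2\le(1-s)m/N\big)\le e^{-ms^2/4},$$
which is trivial when $m=N$.

Take $s=4\sqrt{\log d/m}$ and a union bound over $N\le d^2$ indices. With probability $1-o(1)$,
$$\min_i\|Pg_i\|\ge\sqrt m\,(1-s)\left(1+(1-\xi/2)\sqrt{d/N}\right).$$
The assumptions on $N$ give $\sqrt{\log d/m}\ll\min\{1,\sqrt{d/N}\}$, and the lemma follows. $\square$

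**Proof of Theorem 2.** We may assume $\xi<1$. Put $\rho=1+\omega^{-1/2}$ and $T=\lfloor\omega d\rfloor$. Take the ladder with $L=d^2$, $\ell=d$ and $\delta=1/d$, whose slot $i$ holds $g_ig_i^\top$ for independent standard Gaussian vectors $g_i$. Then $n=O(d^9)$.

With probability $1-o(1)$, all $\|g_i\|^2$ lie in $[d/2,2d]$ and $L^{-1}\sum_ig_ig_i^\top\preceq(1+o(1))I$. Averaging the paths of Proposition 1(i) then gives
$$n\mathcal S_k^2\le(1+o(1))k.\tag{4}$$

Apply Lemma 5 to $T$ vectors, with its accuracy parameter equal to $\xi/(4\rho)$, and let $m=\lceil\alpha d\rceil$ be the resulting rank. For a set $S$ of $T$ slots, define
$$F_S=\min_p\ m^{-1/2}\Big\|\sum_{i\in S}p_ig_ig_i^\top\Big\|_{(m)}^{1/2},$$
where $p$ ranges over probability vectors on $S$ with entries at most $3\rho^2/d$. By that lemma, the median of $F_S$ is at least $\rho-\xi/4$.

For fixed $p$, the expression being minimized equals $m^{-1/2}\max_P\|PG_S\operatorname{diag}(\sqrt p)\|_F$. Here $G_S$ has columns $(g_i)_{i\in S}$, and $P$ ranges over projectors of rank $m$. So $F_S$ is $\sqrt{3\rho^2/(dm)}$-Lipschitz in $G_S$. Gaussian concentration gives
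$$\mathbb P(F_S<\rho-\xi/2)\le e^{-cd^2}$$
for a constant $c=c(\omega,\xi)>0$. There are at most $e^{2\omega d\log d}$ sets $S$. We can therefore fix the $g_i$ so that the norm bounds and (4) hold, and $F_S\ge\rho-\xi/2$ for every $S$.

Let $\pi$ mix at most $T$ permutation plans. Each of them contains a path, so Proposition 1(ii) gives
$$nV_\pi\succeq R+\sum_{i\in S}p_ig_ig_i^\top$$
for some $S$ of size $T$. Here $R\succeq0$ comes from the paths with a long step. If $p_0$ is their total weight, then $\operatorname{tr}R\ge p_0d^2$ and $p_0+\sum_{i\in S}p_i=1$.

If $\|nV_\pi\|_{(k)}>k\rho^2$, we are done by (4). Otherwise, the inequality $\|R\|_{(k)}\ge(k/d)\operatorname{tr}R$ gives $p_0\le\rho^2/d$.

Let $s$ be the sum of the $k$ largest weights $p_i$, $i\in S$. The corresponding terms form a matrix of rank at most $k$ and trace at least $sd/2$. Hence $s\le2\rho^2k/d=o(1)$, and all the other weights are at most $s/k\le2\rho^2/d$.

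Set these $k$ weights to zero and renormalize. The result is admissible for $F_S$. Since $\|\cdot\|_{(k)}\ge(k/m)\|\cdot\|_{(m)}$,
$$\|nV_\pi\|_{(k)}\ge(1-o(1))\,k\,(\rho-\xi/2)^2 .$$
Comparing with (4) completes the proof. $\square$

## References

- Bai, Z. D. and Yin, Y. Q. Convergence to the semicircle law. *Annals of Probability*, 1988.
- Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
- Bubeck, S. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.
- Chu, T., Miller, G. L., and Sheehy, D. R. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. *SODA*, 2020.
- Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
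- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 2016.
- Dhouib, S., Redko, I., Kerdoncuff, T., Emonet, R., and Sebban, M. A Swiss army knife for minimax optimal transport. *ICML*, 2020.
- Elbassioni, K. and Makino, K. Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698, 2018.
- Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Marchenko, V. A. and Pastur, L. A. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 1967.
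- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Paty, F.-P. and Cuturi, M. Subspace robust Wasserstein distances. *ICML*, 2019. arXiv:1901.08949.
- Peyré, G. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891, 2026.
- Srivastava, N. and Trevisan, L. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
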